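# An Approximation Scheme for the Age of Information in Wireless Networks with Bernoulli Arrivals and Single Packet Queues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base station shares one unreliable wireless channel among $N$ traffic streams. Packets arrive according to independent Bernoulli processes, and only the freshest packet of each stream is kept. The links are memoryless. The base station knows the network parameters, observes arrivals and transmission outcomes, and sends at most one packet per slot. It seeks to minimize the long-run weighted sum of the Age of Information (AoI) at the destinations. Kadota and Modiano gave policies that are within a factor of four of the optimum.

We reduce this factor to $1+\eta$, for every $\eta>0$ and all arrival rates, link reliabilities and priorities. We derive a linear programming lower bound, and a randomized finite-memory policy whose AoI is within a factor $1+\eta$ of that bound. Both are computed in time $F(\eta)$ times a fixed polynomial in the input length, where $F$ is doubly exponential in a power of $1/\eta$. No symmetry or large-network limit is assumed. Unless P = NP, the optimal AoI cannot be approximated in time that is also polynomial in $1/\eta$.

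## 1 INTRODUCTION

In monitoring and control applications, a packet is useful only while its content is recent. The Age of Information (AoI) [1, 2] expresses this requirement. It is the time since the generation of the newest packet that the destination holds. When many streams share a channel, the scheduler determines the AoI of all of them.

We study the network of Kadota and Modiano [3]. A Base Station (BS) receives packets of stream $i$ at rate $\lambda_i$, stores the freshest one, and transmits over a link of reliability $p_i$. Stream $i$ has priority $w_i$. Minimizing the weighted AoI is a Markov decision problem with two unbounded coordinates per stream. Kadota and Modiano showed that a Stationary Randomized policy and a Max-Weight policy are both within a factor of 4 of the optimum. We ask how close an efficiently computable policy can come.

Two small examples show that the answer needs a new lower bound. First, take one stream with $\lambda=p$ small. Its optimal AoI is $2/p-1$, while the bound of [3] is $(1/p+1)/2$. That bound therefore cannot certify any factor below 4.

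A stronger bound is Whittle's relaxation [10], which enforces the channel constraint only on average. Take two identical streams with $\lambda=1$ and $p$ small. Serving the older one is optimal [4] and gives each an AoI of about $3/(2p)$. In the relaxation, each stream may rest for $1/p$ slots and then transmit until it succeeds, which gives about $5/(4p)$. A constant gap remains.

Scheduling for AoI has been studied under several arrival models. Constant factors for streams that always have a fresh packet appear in [4]. Index policies for random arrivals are derived without buffers in [5, 6] and with buffers in [7]. Optimal policies are known for symmetric streams with synchronized arrivals [8]. Asymptotic optimality for many streams and proportionally many channels is studied in [9], and for more general weakly coupled systems in [13, 14]. General restless bandits are PSPACE-hard [11], although some families admit constant factors [12].

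The closest works are [3, 15–18]. Zhao and Kadota [17] extend [3] to renewal arrivals and imperfect feedback, and their ratio is again 4 for Bernoulli arrivals. In related continuous-time models with Poisson arrivals, Saurav and Vaze [15] obtain the ratio 4 and Saurav [16] obtains 3. When $\lambda_i=p_i=1$ for all $i$, the problem is the deterministic data broadcast problem, for which Kenyon, Schabanel and Young [18] gave an approximation scheme. We know of no earlier approximation scheme for Single packet queues with random arrivals.

**We give an efficient polynomial-time approximation scheme for the model of [3] with Single packet queues, for all values of $(N,p_i,\lambda_i,w_i)$.** The contributions are:

1. a linear programming lower bound that holds under every queueing discipline (Theorem 4);
2. a policy within a factor $1+\eta$ of this bound, computed in time $F(\eta)$ times a fixed polynomial in the number of input bits (Theorem 6); and
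3. a proof that the time needed to compute such a bound cannot be polynomial in $1/\eta$ unless P = NP (Theorem 7).

In deterministic schemes [18–20], a stream that takes a large share of the channel is also a fast stream, so the other streams see only its average load. This fails here. A stream with a poor link can take a large share and still evolve slowly, and its random state then affects how all the other streams should be scheduled.

We handle this with two arguments. The first shows that streams with equal $\lambda_i$ and equal $w_ip_i$ can be *merged*. This reduces the large streams, together with all streams on nearby time scales, to a core of bounded size. The second shows that each remaining stream can be planned separately, given the state of the part of the core that is slower than it.

Several ingredients are borrowed. Discarding an intermediate class by a pigeonhole argument follows [18, 19]. Linear programs over state-action frequencies go back to Manne [23]. Relaxations conditioned on an exogenous signal appear in [21], and averaging over fast variables is standard in singular perturbation theory [22]. Steering a system by simulated copies of its components is the idea of Hong, Xie, Chen and Wang [13].

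Sec. 2 gives the model, and Sec. 3 replaces it by a finite-state network. Sec. 4 derives the lower bound. Sec. 5 presents the policy and the main theorem. Sec. 6 proves hardness, and Sec. 7 concludes. The longer proofs are in the appendices.

## 2 SYSTEM MODEL

Slots are indexed by $t=1,2,\dots$. At the start of each slot, stream $i\in\{1,\dots,N\}$ receives a packet with probability $\lambda_i\in(0,1]$. The new packet replaces any stored one. This is the *Single packet queue* discipline.

The BS then idles or transmits the freshest packet of one stream. A transmission for stream $i$ succeeds with probability $p_i\in(0,1]$. Arrivals and channel states are independent across streams and slots. The BS does not know the channel state in advance, and it learns the outcome by the end of the slot.

We allow the BS to resend a delivered packet. This does not affect the AoI, and it can be replaced by idling and drawing the outcome privately. Let $\Pi$ be the class of non-anticipative, possibly randomized, policies.

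### 2.1 Age of Information

Let $z_i(t)$ be the age of the freshest packet of stream $i$ that has reached the BS. Thus $z_i(t)=0$ if a packet arrives in slot $t$, and $z_i(t)=z_i(t-1)+1$ otherwise. The AoI at destination $i$ satisfies

$$
h_i(t+1)=\begin{cases}z_i(t)+1&\text{after a successful transmission for } i \text{ in slot } t,\\ h_i(t)+1&\text{otherwise,}\end{cases}\tag{1}
$$

with $z_i(0)=0$ and $h_i(1)=1$. For a process $g(t)$, write $\mathbb A[g]=\limsup_{T}\frac1T\sum_{t=1}^T\mathbb E[g(t)]$. Given priorities $w_i>0$, define

$$
J^\pi=\mathbb A\Big[\sum_i w_ih_i\Big],\qquad J^*=\inf_{\pi\in\Pi}J^\pi .\tag{2}
$$

The objective in [3] is $J^\pi/N$.

A policy for any other queueing discipline can be simulated while the freshest packet is sent in place of the chosen one. This never increases the AoI. Hence a lower bound on $J^*$ holds for every discipline.

### 2.2 Shares and Rates

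The Optimal Stationary Randomized policy of [3] selects stream $i$ with probability proportional to $\sqrt{w_i/p_i}$, whatever the arrival rates. We use it to assign a size and a time scale to each stream.

Fix $\varepsilon$ with $1/\varepsilon$ an integer that is at least 10. Scale the priorities by a common power of 4 so that $\sum_i\sqrt{w_i/p_i}\in[1/4,3/4]$. Define the *rate* $r_i$ as the least integer power of $1+\varepsilon$ with $r_i^2\ge w_ip_i$, and the *share* as $\mu_i=r_i/p_i$.

Replacing $w_i$ by $r_i\mu_i$ increases each priority by a factor of at most $(1+\varepsilon)^2$. Until Theorem 6 we therefore assume

$$
r_i=p_i\mu_i,\qquad w_i=r_i\mu_i,\qquad \tfrac14\le\sum_i\mu_i\le1 .\tag{3}
$$

If stream $i$ has $n_i$ successful transmissions in $T$ slots, then $\sum_{t\le T}h_i(t)\ge T^2/(2(n_i+1))$. Also $\sum_i\mathbb E[n_i]/p_i\le T$. As in [3], the Jensen and Cauchy–Schwarz inequalities give

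$$
J^*\ge\tfrac12\Big(\sum_i\mu_i\Big)^2\ge\tfrac1{32}.\tag{4}
$$

Additive errors of order $\varepsilon$ are therefore harmless. We use the following constants, which are not optimized:

$$
M=\varepsilon^{-5},\quad K=\varepsilon^{-7},\quad \rho=\varepsilon^{11},\quad S=\varepsilon^{-24},\quad B=\varepsilon^{-31},\quad \beta=\varepsilon^{72},\quad \gamma=\varepsilon^{100}.
$$

## 3 COUNTER NETWORK

In this section we give each stream a state space whose size depends only on $\varepsilon$. Ages are measured by a random clock matched to the rate of the stream.

Call stream $i$ *sparse* if $\lambda_i<\varepsilon^2r_i$, *dense* if $\lambda_i>r_i/\varepsilon$, and *regular* otherwise. The AoI of a sparse stream is mostly spent waiting for arrivals. We set these streams aside and put

$$J_0=\sum_{i\text{ sparse}}w_i/\lambda_i.$$

For a dense stream let $\hat\lambda_i=1$. For a regular stream let $\hat\lambda_i$ be the least integer power of $1+\varepsilon$ that is at least $\lambda_i$. The *type* of a stream is the pair $(r_i,\hat\lambda_i)$. Each rate has at most $3+3\ln(1/\varepsilon)/\ln(1+\varepsilon)\le\varepsilon^{-2}$ types.

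The *counter network* consists of the non-sparse streams. The state of stream $i$ is a pair of integers $s_i=(Z_i,H_i)$ with $0\le Z_i\le H_i\le KM$. If $\hat\lambda_i=1$, we keep only the states with $Z_i=0$. Each stream has at most $S$ states. From slot $t$ to slot $t+1$ the state changes in three steps.

- **(S1) Transmission.** At most one stream $i$ is selected. With probability $p_i$, its state $(Z,H)$ becomes $\phi(Z,H)=(Z,Z)$.
- **(S2) Tick and arrival of slot $t+1$.** Each stream *ticks* with probability $\theta_i=\min\{1,Kr_i\}$. A tick raises both counters by one, up to the cap $KM$. Then a packet arrives with probability $\hat\lambda_i$ and sets $Z_i=0$. All these events are independent.
- **(S3) Reset of slot $t+1$.** Each stream is *reset* to $(0,0)$ with probability $\rho r_i$. Resets are i.i.d. over slots and independent of the other randomness. Their joint law across streams is fixed in Sec. 4.1.

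The state in slot 1 is obtained by applying (S2) and (S3) to $(0,0)$. A policy $\sigma$ observes all past events and may randomize. Its cost is

$$
V^\sigma=\mathbb A\Big[\sum_i\mu_if_i(s_i)\Big],\qquad f_i(Z,H)=\min\{r_iH/\theta_i,\;M\}.
$$

Let $V^*=\inf_\sigma V^\sigma$. Let $\Phi$ be the stochastic matrix of the map $\phi$, and let $P_i$ be that of step (S2). The state space, $P_i$ and $f_i$ depend only on the type. We use two properties repeatedly.

- **(P1)** $P_i(s,s)\ge1-2Kr_i$ for every state $s$.
- **(P2)** Under any policy, the long-run expected frequency of slots in which (S1) changes $s_i$ is at most $Kr_i$. That of slots with $s_i(t+1)\ne s_i(t)$ is at most $3Kr_i$.

For (P1), only a tick changes the state when $\hat\lambda_i=1$, and otherwise $\hat\lambda_i\le(1+\varepsilon)r_i/\varepsilon\le Kr_i$. For (P2), only ticks raise the counters. A change in (S1) lowers $H_i$, and a change in a slot without a tick lowers $Z_i+H_i$.

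**Proposition 1.** *For any joint law of the resets:*

*(a) $J_0+V^*\le J^*$.*

*(b) Every policy $\sigma$ of the counter network yields, by simulation, a policy $\pi\in\Pi$ with*
$$J^\pi\le(1+10\varepsilon)(J_0+V^\sigma)+13\varepsilon .$$

*Proof.* See Appendix A. ∎

## 4 LOWER BOUND

The counter network still has exponentially many states. We now isolate a core of bounded size, keep its dynamics exactly, and relax the rest.

### 4.1 Core Streams and Levels

The shares sum to at most one. Hence there is $k\in\{1,\dots,\varepsilon^{-6}\}$ such that the streams with $\mu_i\in[\gamma^{k+1},\gamma^k)$ have total share at most $\varepsilon^6$. Put $\delta=\gamma^{k+1}$. A stream of the counter network is an *anchor* if $\mu_i\ge\delta/\gamma$, and it is *small* if $\mu_i<\delta$.

For a small stream define

$$d_i=\min_{j\text{ anchor}}\max\{r_i/r_j,\;r_j/r_i\},$$

with $d_i=\infty$ if there is no anchor. By the same argument, there is $W\in\{\delta^{-2j}:0\le j<\varepsilon^{-6}\}$ such that the small streams with $W<d_i\le W\delta^{-2}$ have total share at most $\varepsilon^6$.

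**Definition 2.** The *core* consists of the anchors and the small streams with $d_i\le W$. Small streams with $d_i>W\delta^{-2}$ are *free*. The other streams of the counter network are *neglected*. Two free streams belong to the same *level* if the same anchors have a higher rate than they do.

The neglected streams cost at most $2\varepsilon^6M=2\varepsilon$ under any policy. There are at most $\gamma/\delta$ anchors, and so at most $2\gamma/\delta$ levels.

Fix a level $\ell$. Each core stream has a rate within a factor $W$ of the rate of an anchor. It follows that each core stream $j$ is of one of two kinds:

$$
\textit{slower: } r_j<\delta^2r_i\ \text{ for all }i\in\ell,\qquad\quad \textit{faster: } r_j>\delta^{-2}r_i\ \text{ for all }i\in\ell .\tag{5}
$$

We can now fix the law of the resets. In each slot one variable $U(t)$ is drawn uniformly from $[0,1]$ and shown to the policy. Core stream $j$ is reset if $U(t)\le\rho r_j$. All other streams are reset independently of each other and of $U(t)$.

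### 4.2 Merging Streams

Consider the core streams of one type, with rate $r$ and total share $m$. Keep those whose share is at least $\beta m$. Pack the others greedily into groups of total share in $[\beta m,2\beta m)$, with at most one lighter group left over.

Replace each group by one stream of the same type. Its share $\mu$ is the total share of the group, and its reliability is $r/\mu\le1$. In the original parameters, the new stream has

$$w=\sum_i w_i,\qquad 1/p=\sum_i 1/p_i ,$$

where the sums run over the group. Do this for every type, and delete the neglected streams. We call the result the *merged network*. Its core has at most $2/\beta$ streams of each type.

**Proposition 3.** *Consider the merged network and the counter network without its neglected streams. Every policy $\sigma$ for either one yields, by simulation, a policy for the other whose cost is at most $V^\sigma+14\varepsilon$.*

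*Proof.* See Appendix B. ∎

From now on, "core" means the core of the merged network. Let $\mathcal X$ be its joint state space. For $x\in\mathcal X$, let $y_\ell(x)$ list the states of the core streams that are slower than level $\ell$.

By (P2), under any policy $y_\ell$ changes with long-run frequency at most $\alpha_\ell:=3K\sum_{j\text{ slower}}r_j$. The rates are powers of $1+\varepsilon$, and each rate has at most $2\varepsilon^{-74}$ core streams. Summing a geometric series and using (5) and $\delta\le\varepsilon^{200}$, we obtain

$$
\alpha_\ell\le12\,\varepsilon^{-82}\delta^2r_i\le\delta\rho r_i\qquad\text{for all }i\in\ell .\tag{6}
$$

### 4.3 Lower Bound

A *core action* $a$ is a core stream, a level, or "idle". Let $\mathsf P(x'\mid x,a)$ be the transition law of the core. When $a$ is a level, the core moves as if the BS were idle.

The variable $\omega(x,a)\ge0$ stands for the frequency of state $x$ with action $a$. Write

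$$
\omega_\ell(y)=\sum_{x:\,y_\ell(x)=y}\ \sum_a\omega(x,a),\qquad C_\ell(y)=\sum_{x:\,y_\ell(x)=y}\omega(x,\ell).
$$

For each free stream $i\in\ell$ and each value $y$ of $y_\ell$, there are two row vectors of variables, $\nu_{i,y}$ and $\xi_{i,y}$, indexed by the states of $i$. The entry $\nu_{i,y}(s)$ is an upper estimate of the frequency of $(y,s)$. The entry $\xi_{i,y}(s)$ stands for the frequency of $(y,s)$ with stream $i$ selected. Let $e_0$ be the unit vector at $(0,0)$, and let $|\cdot|$ denote the sum of entries.

> **Linear program for the Lower Bound**
>
> $$V_{LP}=\min\ \sum_{x,a}\omega(x,a)\sum_{j\in\text{core}}\mu_jf_j(x_j)+\sum_{i\text{ free}}\mu_i\sum_{y,s}\nu_{i,y}(s)f_i(s)\tag{7a}$$
>
> subject to the following, for all $x'$, $\ell$, $y$ and $i\in\ell$:
>
> $$\sum_{x,a}\omega(x,a)=1,\qquad\sum_a\omega(x',a)=\sum_{x,a}\omega(x,a)\,\mathsf P(x'\mid x,a);\tag{7b}$$
>
> $$\nu_{i,y}\ge(1-\rho r_i)\big[\nu_{i,y}+p_i\xi_{i,y}(\Phi-I)\big]P_i+\rho r_i\,\omega_\ell(y)\,e_0;\tag{7c}$$
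>
> $$0\le\xi_{i,y}\le B\mu_i\,\nu_{i,y};\tag{7d}$$
>
> $$\sum_{i\in\ell}|\xi_{i,y}|\le C_\ell(y).\tag{7e}$$

Constraint (7e) imposes the channel constraint separately for each level and each state of the slower core. Constraint (7d) keeps any one free stream from asking for much more than its share at a time.

**Theorem 4 (Lower bound).** *The program (7) is feasible, and*
$$L_\varepsilon:=\max\Big\{J_0+V_{LP}-18\varepsilon,\ \tfrac1{32}\Big\}\le J^* .$$

*Proof.* See Appendix C. ∎

## 5 SHADOW PRIORITY POLICY

We next turn an optimal solution of (7) into a policy for the merged network. Let $\omega(a\mid x)$ be the conditional law of the action, taken to be "idle" at states of frequency zero. Define

$$v_i(s,y)=\xi_{i,y}(s)/\nu_{i,y}(s)\le B\mu_i\le1,$$

with $0/0=0$.

Each free stream has a *shadow* state $\tilde s_i$, which evolves as if the stream were selected with probability $v_i$ in every slot. It also has a flag $b_i\in\{0,1\}$, which records that the stream may be behind its shadow. Initially $\tilde s_i=s_i$ and $b_i=0$.

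> **Algorithm 1: Shadow Priority policy (one slot, with core state $X$)**
>
> 1. Draw $a$ from $\omega(\cdot\mid X)$. If $a$ is a core stream, select it.
> 2. If $a$ is a level that has a flagged stream, select its flagged stream of highest rate, breaking ties by index. Clear the flag if the transmission succeeds.
> 3. For each level $\ell$ and each $i\in\ell$, independently with probability $p_iv_i(\tilde s_i,y_\ell(X))$, set $\tilde s_i\leftarrow\phi(\tilde s_i)$ and $b_i\leftarrow1$.
> 4. Apply the tick, arrival and reset of each free stream to its shadow too. A reset clears the flag.

**Theorem 5 (Performance of Shadow Priority).** *In the merged network, Algorithm 1 has cost at most $V_{LP}+\varepsilon$.*

*Proof.* See Appendix D. ∎

The proof uses the Lyapunov function $\sum_{i,j}b_ib_j\mu_i\mu_j/\max\{r_i,r_j\}$. Its drift bound does not depend on how widely the rates within a level are spread. Combining the preceding results gives the main theorem.

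**Theorem 6 (Approximation scheme).** *Consider any network of Sec. 2 with rational parameters $p_i,\lambda_i\in(0,1]$ and $w_i>0$ of total bit length $n$. Let $\eta\in(0,1)$. A deterministic algorithm running in time $2^{2^{\mathrm{poly}(1/\eta)}}\mathrm{poly}(n)$ outputs a number $L_B$ and a randomized policy $\pi\in\Pi$ such that*

$$L_B\le J^*\le J^\pi\le(1+\eta)L_B .$$

*Besides read-only tables, the policy keeps $O(N\log(2/\eta))$ bits of state. It takes $O(N)$ steps per slot, where a table look-up or a draw from a stored rational distribution counts as one step.*

*Proof.* Take $1/\varepsilon=\lceil4000/\eta\rceil$, normalize as in (3), and solve (7). By Theorem 5 and Proposition 3, the counter network has a policy of cost at most $V_{LP}+17\varepsilon$. This includes $2\varepsilon$ for the neglected streams, which that policy never selects. Proposition 1(b) then gives a policy $\pi$ with

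$$
J^\pi\le(1+10\varepsilon)(L_\varepsilon+35\varepsilon)+13\varepsilon\le(1+2666\,\varepsilon)L_\varepsilon ,
$$

where we used $L_\varepsilon\ge1/32$.

Restoring the unrounded priorities does not increase $J^\pi$, and it divides $J^*$ by at most $(1+\varepsilon)^2$. So by Theorem 4 we may take $L_B=L_\varepsilon/(1+\varepsilon)^2$ and then undo the common scaling. The ratio is at most $(1+2666\varepsilon)(1+\varepsilon)^2\le1+4000\varepsilon\le1+\eta$.

For the running time, $\log(1/\delta)$ and $\log W$ are polynomial in $1/\varepsilon$. There are at most $1/\delta$ anchors. Each accounts for at most $1+2\log_{1+\varepsilon}W$ core rates, and each rate has at most $2\varepsilon^{-74}$ core streams. The core therefore has $2^{\mathrm{poly}(1/\varepsilon)}$ streams, and $|\mathcal X|\le2^{2^{\mathrm{poly}(1/\varepsilon)}}$.

Program (7) has $O(NS|\mathcal X|)$ variables and constraints. Its coefficients are rationals of bit length $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$. Since linear programs can be solved in polynomial time, the time bound follows.

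The policy maintains the counter network, the merged streams, the shadows and the flags. These are $O(N)$ integers bounded by $KM$. Of $U(t)$ it needs only the position among the thresholds $\rho r_j$. Each of the simulations takes $O(N)$ steps per slot. ∎

## 6 HARDNESS

The dependence on $\eta$ in Theorem 6 cannot be made polynomial. We reduce from *dense pinwheel packing*. Its input is a list of positive integers $a_1,\dots,a_N$ with $\sum_i1/a_i=1$. The question is whether one task can be assigned to each integer time so that every $a_i$ consecutive times contain task $i$.

Kobayashi, Lin and Swernofsky [24] proved that this problem is NP-complete even when the $a_i$ are written in unary. The link between exactly periodic schedules and age-like costs goes back to Bar-Noy, Bhatia, Naor and Schieber [25].

**Theorem 7.** *Unless P = NP, no algorithm computes a number $L_B$ with $L_B\le J^*\le(1+\eta)L_B$ in time polynomial in the input length and $1/\eta$. This holds even if $p_i=\lambda_i=1$ for all $i$.*

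*Proof.* Put $w_i=a_i^{-2}$, $A=\max_ia_i$ and $J_1=\frac12+\sum_i1/(2a_i^2)\le1$. A feasible pinwheel schedule gives stream $i$ an average AoI of at most $(a_i+1)/2$. In that case $J^*\le J_1$.

Suppose the instance is infeasible, and fix any sample path of any policy. The transmissions of stream $i$ cut $\{1,\dots,T\}$ into intervals, each ending with a transmission except possibly the last. An interval of length $I$ costs

$$
\frac{I(I+1)}{2a_i^2}=I\Big(\frac1{a_i}+\frac1{2a_i^2}\Big)-\frac12+\frac{(I-a_i)^2}{2a_i^2}.
$$

There are at most $T+N$ intervals over all streams. The total cost is therefore at least $TJ_1-N/2+\sum(I-a_i)^2/(2A^2)$, where the sum is over all intervals.

Take a block of $A^2$ consecutive slots before $T$, and suppose every interval that meets it has $I=a_i$. Within the block, each stream $i$ then occupies a full residue class modulo $a_i$. Two such classes that intersect do so in every $A^2$ consecutive slots, so the classes are disjoint. Their densities sum to one, so they form a feasible schedule. This is a contradiction.

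Hence every such block meets an interval with $I\ne a_i$. Such an interval meets at most $I/A^2+2\le4(I-a_i)^2$ disjoint blocks. It follows that $J^*\ge J_1+1/(8A^4)$. With $\eta=1/(9A^4)$, the instance is feasible exactly when $L_B\le J_1$. ∎

## 7 CONCLUDING REMARKS

We considered a single-channel network with independent Bernoulli arrivals, Single packet queues, memoryless unreliable links and immediate feedback. For every choice of parameters, the optimal weighted AoI can be approached, and certified, to any fixed accuracy in polynomial time. A fully polynomial scheme for the optimal value would imply P = NP.

The constants are far too large for implementation, and we report no simulations. The results do not determine the worst-case ratio of Max-Weight. It would be useful to know whether a singly exponential dependence on $1/\eta$ is possible, and whether the scheme extends to general renewal arrivals.

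## REFERENCES

[1] S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

[2] R. Yates, Y. Sun, D. R. Brown, S. Kaul, E. Modiano and S. Ulukus. Age of information: An introduction and survey. arXiv:2007.08564.

[3] I. Kadota and E. Modiano. Minimizing the age of information in wireless networks with stochastic arrivals. *ACM MobiHoc*, 2019. arXiv:1905.07020.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Trans. Networking*, 2018.

[5] Y.-P. Hsu. Age of information: Whittle index for scheduling stochastic arrivals. *IEEE ISIT*, 2018.

[6] J. Niño-Mora. Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis. arXiv:2601.13130.

[7] J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou and Z. Niu. Closed-form Whittle's index-enabled random access for timely status update. arXiv:1910.13871.

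[8] Y. Sun, E. Uysal-Biyikoglu and S. Kompella. Age-optimal updates of multiple information flows. arXiv:1801.02394.

[9] A. Maatouk, S. Kriouile, M. Assaad and A. Ephremides. On the optimality of the Whittle's index policy for minimizing the age of information. *IEEE Trans. Wireless Communications*, 2021.

[10] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Applied Probability*, 1988.

[11] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 1999.

[12] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.

[13] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.

[14] X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

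[15] K. Saurav and R. Vaze. Scheduling to minimize age of information with multiple sources. arXiv:2204.02953.

[16] K. Saurav. 3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model. 2022.

[17] Z. Zhao and I. Kadota. Optimizing age of information without knowing the age of information. arXiv:2501.06688.

[18] C. Kenyon, N. Schabanel and N. Young. Polynomial-time approximation scheme for data broadcast. *ACM STOC*, 2000.

[19] R. Kleinberg and N. Immorlica. Recharging bandits. *IEEE FOCS*, 2018.

[20] R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

[21] D. Brown and J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research*, 2022.

[22] G. Yin and Q. Zhang. *Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach*. Springer, 1998.

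[23] A. Manne. Linear programming and sequential decisions. *Management Science*, 1960.

[24] Y. Kobayashi, B. Lin and J. Swernofsky. Dense pinwheel packing is strongly NP-complete. arXiv:2609.20075.

[25] A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research*, 2002.

## A PROOF OF PROPOSITION 1

Let $\hat z_i$ and $\hat h_i$ be the ages obtained from (1) with the arrivals and successful transmissions of the counter network, ignoring resets. Let $n_i(t,k)$ be the number of ticks in slots $t-k+1,\dots,t$. Let $R_i(t)$ be the time since the last reset, or $\infty$ if there has been none. Induction on $t$, together with the same formula for $Z_i$ and $\hat z_i$, gives

$$
H_i(t)=\min\big\{KM,\ n_i\big(t,\min\{\hat h_i(t),R_i(t)\}\big)\big\}.\tag{8}
$$

The cap $KM$ does not affect $f_i$, because $r_i/\theta_i\ge1/K$.

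**Part (a).** Fix $\pi\in\Pi$. In the counter network, declare each arrival of stream $i$ real with probability $\lambda_i/\hat\lambda_i$. Simulate the sparse streams privately. Run $\pi$ on the real arrivals and copy its decisions, idling when it selects a sparse stream.

Then $\hat h_i\le h_i$, and $h_i$ is independent of the ticks. By (8),

$$\mathbb E f_i(s_i(t))\le(r_i/\theta_i)\,\mathbb E\,n_i(t,h_i(t))=r_i\,\mathbb Eh_i(t).$$

For a sparse stream, $\mathbb Eh_i(t)\ge1+\mathbb Ez_i(t-1)\to1/\lambda_i$. Since $w_i=\mu_ir_i$, we get $J^\pi\ge J_0+V^*$.

**Part (b).** The BS simulates the counter network under $\sigma$ and generates the ticks and resets itself.

- A regular stream receives its real arrivals. In a slot without one, it receives a fictitious arrival with probability $(\hat\lambda_i-\lambda_i)/(1-\lambda_i)$. A dense stream receives an arrival in every slot.
- Each slot is independently *reserved* with probability $\varepsilon$. In a reserved slot the BS transmits for stream $i\in\{1,\dots,N\}$ with probability $\mu_i$, and it draws the outcome of $\sigma$'s decision privately.
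- In any other slot the BS carries out $\sigma$'s decision and passes on the true outcome.

The simulated network has the correct law. Put $\psi_i(x)=\min\{r_ix,M\}$. We compare $r_ih_i$, $\psi_i(h_i)$, $\psi_i(\hat h_i)$ and $f_i$ in turn.

*Step 1: truncation.* Successful reserved transmissions for stream $i$ occur with probability $\varepsilon r_i$ per slot, independently over slots and of the arrivals. So $h_i(t)$ is stochastically at most the sum of two geometric variables with means $1/(\varepsilon r_i)$ and $1/\lambda_i$.

For a sparse stream this gives $\mathbb Eh_i(t)\le(1+\varepsilon)/\lambda_i$. For any other stream it gives $\mathbb E(r_ih_i(t))^2\le8\varepsilon^{-4}$. Since $(x-M)^+\le x^2/(4M)$,

$$
r_i\,\mathbb Eh_i(t)\le\mathbb E\psi_i(h_i(t))+2\varepsilon .\tag{9}
$$

*Step 2: fictitious deliveries.* Fix a non-sparse stream, drop its index, and condition on the trajectory of the counter network. Let $t_1<t_2<\cdots$ be the slots before $T$ in which that network delivers a packet it has not delivered before. Let $g_m\le t_m$ be the arrival slots of these packets, and put $t_0=g_0=0$.

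Put $G_m=g_m-g_{m-1}>0$. Let $I_m$ be the number of slots $t\le T$ for which $t_m$ is the last of these delivery slots before $t$. In those slots $\hat h(t)=t-g_m$.

Call delivery $m\ge1$ *genuine* if slot $t_m$ is not reserved and, for a regular stream, the packet is real. Delivery 0 counts as genuine. Different deliveries involve different slots and different packets. Under the conditioning they are therefore genuine independently, each with probability at least $1-2\varepsilon$.

Let $m'$ be the last genuine delivery before $t$, and put $h^\circ(t)=t-g_{m'}$. For a regular stream, $h(t)\le h^\circ(t)$. For a dense stream, $h(t)\le h^\circ(t)+z(t_{m'})$. The real arrivals of a dense stream are independent of $t_{m'}$, so $\mathbb E\,z(t_{m'})\le1/\lambda\le\varepsilon/r$. In both cases $\mathbb E\psi(h(t))\le\mathbb E\psi(h^\circ(t))+\varepsilon$.

In a slot counted by $I_m$, the gap $G_{m-j}$ contributes to $h^\circ-\hat h$ only if none of the deliveries $m-j,\dots,m$ is genuine. As $\psi$ is subadditive, the conditional expectation of $\sum_{t\le T}[\psi(h^\circ(t))-\psi(\hat h(t))]$ is at most

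$$
\sum_{j\ge0}(2\varepsilon)^{j+1}\sum_{m>j}I_m\,\psi(G_{m-j}).\tag{10}
$$

Monotonicity gives $I\psi(G)\le I\psi(I)+G\psi(G)$. Concavity gives $k\psi(k)\le2\sum_{u=1}^k\psi(u)$. Moreover, $\hat h(t)\ge t-t_m$ in the slots counted by $I_m$, and $\hat h(t)\ge t-g_{m-1}$ for $g_{m-1}<t\le g_m$. Thus each inner sum in (10) is at most $4\sum_{t\le T}\psi(\hat h(t))$. Since $8\varepsilon/(1-2\varepsilon)\le10\varepsilon$,

$$
\sum_{t\le T}\mathbb E\psi(h(t))\le(1+10\varepsilon)\sum_{t\le T}\mathbb E\psi(\hat h(t))+\varepsilon T .\tag{11}
$$

*Step 3: ticks and resets.* Let $k_0=\lceil M/r\rceil\le2M/r$ and $t\ge k_0$. By (8), on every sample path,

$$
\psi(\hat h(t))\le f(s(t))+\frac r\theta\max_{k\le k_0}|n(t,k)-\theta k|+M\,\mathbf 1\{R(t)<k_0\}.
$$

The two error terms do not depend on the policy. The first vanishes if $\theta=1$. Otherwise $\theta=Kr$, and Doob's $L^2$ inequality bounds its mean by $2\sqrt{k_0\theta}/K\le2\sqrt{2M/K}\le3\varepsilon$. The second has mean at most $M\rho rk_0\le2\varepsilon$. Hence

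$$
\mathbb E\psi(\hat h(t))\le\mathbb Ef(s(t))+5\varepsilon .\tag{12}
$$

Combine (9), (11) and (12), multiply by $\mu_i$ and sum over streams. Adding the sparse streams gives

$$J^\pi\le(1+\varepsilon)J_0+(1+10\varepsilon)(V^\sigma+5\varepsilon)+3\varepsilon,$$

which implies (b). ∎

## B PROOF OF PROPOSITION 3

Call the network on which $\sigma$ runs the *leader*, and call the other the *follower*. A stream is *involved* if it is a member of a group or the stream that replaces a group. The streams that are not involved are common to both networks.

The follower simulates the involved streams of the leader. It uses private ticks, arrivals and channel outcomes, together with the true $U(t)$. If $\sigma$ idles or selects a common stream, the follower does the same. If $\sigma$ selects an involved stream, the follower selects one of its own involved streams with the same type and the same state. It idles if there is none.

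Fix a type, with rate $r$, matrix $P$, cost $f$ and total core share $m$. Summing over the involved streams of this type, define

$$
\Delta_s=\sum_{j\in\text{leader}}\mu_j\mathbf 1\{s_j=s\}-\sum_{j\in\text{follower}}\mu_j\mathbf 1\{s_j=s\}.
$$

Then $\sum_s\Delta_s=0$. Each involved stream has share at most $2\beta m$, so $\sum_j\mu_j^2\le4\beta m^2$ over both networks together.

Let $\tau=m\sqrt{\beta/S}$ and $\Psi(\Delta)=\sum_sg(\Delta_s)$, where

$$
g(x)=\begin{cases}0&x\le-\tau,\\(x+\tau)^2/(2\tau)&-\tau\le x\le0,\\x+\tau/2&x\ge0.\end{cases}
$$

The function $g$ is convex and satisfies $x^+\le g(x)\le x^++\tau/2$. Its derivative lies in $[0,1]$ and is $(1/\tau)$-Lipschitz. The follower's extra cost on this type is

$$-\sum_sf(s)\Delta_s\le M\sum_s\Delta_s^+\le M\Psi(\Delta).$$

In each of the steps (S1) and (S2), the streams move independently given the current states and decisions. If $\Delta'$ is the value after the step, Taylor's inequality gives, conditionally,

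$$
\mathbb E\Psi(\Delta')\le\Psi(\mathbb E\Delta')+\frac{\mathbb E\|\Delta'-\mathbb E\Delta'\|_2^2}{2\tau}\le\Psi(\mathbb E\Delta')+\frac1\tau\sum_j\mu_j^2\,\mathbb P(j\text{ changes state}).\tag{13}
$$

By (P1) and (P2), the last terms of the two steps together have long-run average at most $3Kr\cdot4\beta m^2/\tau$. We now examine the mean of each step.

*Step (S1).* Suppose the leader selects an involved stream $j$ of this type in state $s$. The expected share that moves from $s$ to $\phi(s)$ is $p_j\mu_j=r$. This value is the same for every stream of the type. So if the follower finds a match, then $\mathbb E\Delta'=\Delta$.

If there is no match, then $\Delta_s\ge\mu_j\ge r$. When $\phi(s)\neq s$, moving $r$ from coordinate $s$ to coordinate $\phi(s)$ lowers $g(\Delta_s)$ by exactly $r$ and raises $g(\Delta_{\phi(s)})$ by at most $r$. In all remaining cases $\Delta$ is unchanged. Thus $\Psi(\mathbb E\Delta')\le\Psi(\Delta)$.

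*Step (S2).* Here $\mathbb E\Delta'=\Delta P$. By (P1), $P=(1-\kappa)I+\kappa P'$ with $\kappa=\min\{1,2Kr\}$ and $P'$ stochastic. A stochastic matrix does not increase the sum of positive parts, so $\Psi(\Delta P')\le\Psi(\Delta)+S\tau/2$. By convexity, $\Psi(\Delta P)\le\Psi(\Delta)+KrS\tau$.

*Step (S3).* With probability $\rho r$, all these streams are reset together. Then $\Psi$ becomes $\Psi(0)\le S\tau/2$. Otherwise it is unchanged.

The function $\Psi$ is bounded on the possible values of $\Delta$. Averaging the drift over time therefore gives

$$
\mathbb A[\Psi]\le\frac{S\tau}2+\frac K\rho\Big(S\tau+\frac{12\beta m^2}\tau\Big)\le\frac{14K\sqrt{\beta S}}\rho\,m=\frac{14\varepsilon m}M .
$$

Multiplying by $M$ and summing over the types proves the proposition. ∎

## C PROOF OF THEOREM 4

Deleting the neglected streams cannot raise the optimal cost, since a policy can simulate them. By Proposition 3, the optimal cost of the merged network is at most $V^*+14\varepsilon$. In view of Proposition 1(a) and (4), it suffices to show that every policy $\sigma$ of the merged network gives a feasible point of (7) of value at most $V^\sigma+4\varepsilon$.

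Average the law of the triple (state, decision, next state) over the first $T$ slots. The triple takes finitely many values, so these averages converge along a subsequence to a law $\bar{\mathbb P}$. Under $\bar{\mathbb P}$, the state and the next state have the same law. The next state follows the transition law of the network, and the expected cost is at most $V^\sigma$. Primes will denote next states.

Let $\omega$ be the law of the core state and the core action, where selecting a free stream is recorded as its level. Then (7b) holds. For $i\in\ell$, write $Y=y_\ell(X)$ and define

$$
\nu^0_{i,y}(s)=\bar{\mathbb P}(Y=y,\,s_i=s),\qquad \xi_{i,y}(s)=\bar{\mathbb P}(Y=y,\,s_i=s,\ i\text{ selected})\,\mathbf 1\{\phi(s)\ne s\}.
$$

Then (7e) holds, and (P2) gives $\sum_yp_i|\xi_{i,y}|\le Kr_i$.

Evaluated at $(\nu^0,\xi)$, entry $s$ of the right side of (7c) equals $\bar{\mathbb P}(Y=y,\,s_i'=s)$. This is at most $\nu^0_{i,y}(s)+e_{i,y}(s)$, where

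$$e_{i,y}(s)=\bar{\mathbb P}(Y=y,\,Y'\ne y,\,s_i'=s).$$

By (6), $\sum_y|e_{i,y}|\le\alpha_\ell\le\delta\rho r_i$.

We repair (7c) and (7d) together by adding mass to $\nu^0$. Dropping the indices $i,y$, put

$$
q=e+\frac{3K}Bp\,\xi,\qquad u=q\sum_{k\ge0}\big((1-\rho r)P\big)^k,\qquad\nu=\nu^0+u .
$$

Then $(1-\rho r)uP=u-q$. So the right side of (7c) at $(\nu,\xi)$ is at most $\nu^0+e+u-q\le\nu$, and (7c) holds.

By (P1), $u(s)\ge q(s)+(1-3Kr)u(s)$. Hence $u\ge q/(3Kr)\ge\xi/(B\mu)$, and (7d) holds.

Finally, $|u|=|q|/(\rho r)$, so $\sum_y|u_{i,y}|\le\delta+3K^2/(B\rho)$. The added mass raises the objective by at most

$$M\delta+\frac{3MK^2}{B\rho}=M\delta+3\varepsilon\le4\varepsilon .\qquad∎$$

## D PROOF OF THEOREM 5

Under Algorithm 1, the stream states, shadows and flags form a finite Markov chain. In every slot, all streams are reset together with positive probability. The chain therefore converges to a unique stationary law, and we work with its stationary version, indexed by all integers.

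The core state $X(t)$ is a Markov chain by itself, unaffected by the free streams. By (7b), the pair $(X(t),a(t))$ has law $\omega$. So the cost of the core equals the first term of (7a).

A free stream and its shadow always have the same counter $Z$. Whenever $b_i=0$, we also have $H_i\le\tilde H_i$. Indeed, this inequality holds after a successful transmission or a reset. It is preserved by ticks and arrivals, and step 3 raises the flag whenever it changes the shadow. Hence

$$
f_i(s_i)\le f_i(\tilde s_i)+Mb_i .\tag{14}
$$

Fix a level $\ell$ of total share $m$. Sums over $i$ and $j$ below run over this level, so $\sum_i\mu_i^2\le\delta m$. Define

$$
Y=y_\ell(X),\qquad Q=\sum_i\mu_ib_i,\qquad D=\sum_iv_i(\tilde s_i,Y),\qquad c(y)=\frac{C_\ell(y)}{\omega_\ell(y)}=\mathbb P(a=\ell\mid Y=y).
$$

Thus $Q$ is the flagged share, $D$ is the demand of the shadows, and $c(Y)$ is the fraction of slots given to the level. Values $y$ with $\omega_\ell(y)=0$ almost surely do not occur.

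**Step 1: the shadows follow the linear program.** Let $R_{i,y}=[I+p_i\,\mathrm{diag}(v_i(\cdot,y))(\Phi-I)]P_i$. This stochastic matrix describes a move of shadow $i$ when $Y=y$ and there is no reset. If $Y$ were frozen at $y$, the shadow would have the stationary law

$$\tilde\nu_{i,y}=\rho r_i\,e_0\sum_{k\ge0}\big((1-\rho r_i)R_{i,y}\big)^k .$$

Constraint (7c) reads $\nu_{i,y}\ge(1-\rho r_i)\nu_{i,y}R_{i,y}+\rho r_i\omega_\ell(y)e_0$. Iterating it gives $\nu_{i,y}\ge\omega_\ell(y)\tilde\nu_{i,y}$. With (7e), this yields

$$
\bar D(y):=\sum_i\sum_s\tilde\nu_{i,y}(s)\,v_i(s,y)\le c(y).\tag{15}
$$

Now condition on the whole path of the core. Each shadow is a function of this path and of its own randomness since its last reset. The shadows are therefore conditionally independent.

Let $k\in\{0,1,\dots,\infty\}$ be maximal with $Y(t-k)=\dots=Y(t)$. Because of the resets, the conditional law of $\tilde s_i(t)$ is within total variation distance

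$$\zeta=(1-\rho\min_ir_i)^k$$

of $\tilde\nu_{i,Y(t)}$. Each finite value of $k$ requires a change of $Y$ in a given slot, so it has probability at most $\alpha_\ell$. By (6), $\mathbb E\zeta\le\alpha_\ell/(\rho\min_ir_i)\le\delta$. It follows that

$$
\mathbb Ef_i(\tilde s_i)\le\sum_{y,s}\nu_{i,y}(s)f_i(s)+M\delta .\tag{16}
$$

Since $0\le v_i\le B\mu_i$, the conditional variance of $D$ is at most $B^2\delta m$. Its conditional mean is within $Bm\zeta$ of $\bar D(Y)$. Hence

$$
\mathbb E\big(D-\bar D(Y)\big)^2\le2B^2\delta m .\tag{17}
$$

**Step 2: Lyapunov drift.** Define

$$\Lambda(b)=\sum_{i,j}b_ib_j\,\frac{\mu_i\mu_j}{\max\{r_i,r_j\}} .$$

We bound its expected change in steps 2, 3 and 4 of Algorithm 1.

*Transmission.* The selected stream $j$ has the highest rate among the flagged streams. Clearing its flag therefore lowers $\Lambda$ by $(2Q-\mu_j)\mu_j/r_j$. This happens with probability $p_j=r_j/\mu_j$, so the expected decrease is $2Q-\mu_j$.

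The flag of $j$ is raised with probability at most $Br_j$ per slot, and it cannot be cleared more often than it is raised. So $j$ is selected with probability at most $Br_j/p_j=B\mu_j$. The expected change of $\Lambda$ is thus at most

$$-2\,\mathbb E[Q\,\mathbf 1\{a=\ell\}]+B\delta m .$$

*New flags.* Let $\chi_i$ be the independent indicators drawn in step 3, with means $p_iv_i\le Br_i$. The new flag vector is at most $b+\chi$, where $b$ is the vector after the transmission. The form $\Lambda$ is increasing on nonnegative vectors, so we may expand $\Lambda(b+\chi)-\Lambda(b)$.

- The terms linear in $\chi$ have conditional mean at most $2Q\sum_ip_iv_i\mu_i/r_i=2QD$.
- The terms $\chi_i^2$ contribute at most $B\sum_i\mu_i^2\le B\delta m$.
- The terms $\chi_i\chi_j$ with $i\ne j$ contribute at most $B^2\sum_{i,j}\mu_i\mu_j\min\{r_i,r_j\}\le B^2\delta m$, because $r_i\le\mu_i<\delta$.

*Resets.* The term $(i,j)$ of $\Lambda$ is removed with probability at least $\rho\max\{r_i,r_j\}$. The expected decrease is therefore at least $\rho$ times the mean square of the flagged share before the resets. That share is at least $Q(t+1)$, so the expected decrease is at least $\rho\,\mathbb EQ^2$.

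In stationarity the three expected changes sum to zero. Therefore

$$
\rho\,\mathbb EQ^2\le2\,\mathbb E\big[Q\,(D-\mathbf 1\{a=\ell\})\big]+3B^2\delta m .\tag{18}
$$

**Step 3: averaging over the faster core.** We claim that

$$
\mathbb E\big[Q\,(c(Y)-\mathbf 1\{a=\ell\})\big]\le5B\delta m .\tag{19}
$$

The left side equals $\mathbb E[Q\,\Gamma(X)]$, where $\Gamma(x)=c(y_\ell(x))-\omega(\ell\mid x)$. We have $|\Gamma|\le1$ and $\mathbb E[\Gamma(X)\mid Y]=0$. If there is no faster core stream, then $X=Y$ and $\Gamma(X)=0$.

Otherwise let $\bar r=\max_ir_i$. By (5), $\bar r<\delta^2$. Put $n=\lceil\delta/\bar r\rceil\le2\delta/\bar r$, so that $n\alpha_\ell\le2\delta^2$ by (6). The expected increase of $Q$ in one slot is at most $B\bar rm$, and in stationarity it equals the expected decrease. Hence

$$\mathbb E|Q(n)-Q(0)|\le2nB\bar rm\le4B\delta m .\tag{20}$$

Construct a second copy $X'$ of the core. Draw $X'(0)$ from the stationary law conditioned on $y_\ell(X'(0))=Y(0)$, independently of everything else given $Y(0)$. Let both copies use the same $U(t)$. Apart from this they move independently until they meet, and together afterwards.

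Then $X'$ is a stationary core chain, and given $Y(0)$ it is independent of $Q(0)$. Write $Y'=y_\ell(X')$.

By (5), all faster core streams of both copies are reset whenever $U(t)\le\rho\bar r/\delta^2$. The probability that this does not happen in $n$ slots is at most $\delta^2/(n\rho\bar r)\le\delta/\rho$. If it happens, and neither $Y$ nor $Y'$ changes in these slots, then the copies meet. So

$$\mathbb P(X(n)\ne X'(n))\le2n\alpha_\ell+\delta/\rho .\tag{21}$$

Let $\bar Q(y)=\mathbb E[Q(0)\mid Y(0)=y]\in[0,m]$. Then

$$
\mathbb E[Q(0)\Gamma(X'(n))]=\mathbb E[\bar Q(Y'(0))\Gamma(X'(n))]\le\mathbb E[\bar Q(Y'(n))\Gamma(X'(n))]+mn\alpha_\ell=mn\alpha_\ell .
$$

Together with (20) and (21), this gives

$$\mathbb E[Q(n)\Gamma(X(n))]\le m\big(4B\delta+5n\alpha_\ell+2\delta/\rho\big)\le5B\delta m,$$

which is (19).

**Step 4: conclusion.** By (15),

$$D-\mathbf 1\{a=\ell\}\le\big(D-\bar D(Y)\big)+\big(c(Y)-\mathbf 1\{a=\ell\}\big).$$

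Also $2Q(D-\bar D)\le\frac\rho2Q^2+\frac2\rho(D-\bar D)^2$. Substituting these inequalities into (18), and using (17) and (19), we get

$$
\frac\rho2\,\mathbb EQ^2\le\Big(\frac{4B^2}\rho+10B+3B^2\Big)\delta m\le\frac{8B^2\delta m}\rho .
$$

Thus $\mathbb EQ\le4B\sqrt{\delta m}/\rho$.

There are at most $2\gamma/\delta$ levels, and their shares sum to at most one. By Cauchy–Schwarz, the expected flagged share of the whole network is at most $4B\sqrt{2\gamma}/\rho$. By (14) and (16), the cost of Algorithm 1 is at most

$$
V_{LP}+M\delta+\frac{4MB\sqrt{2\gamma}}\rho=V_{LP}+M\delta+4\sqrt2\,\varepsilon^3\le V_{LP}+\varepsilon .\qquad∎
$$
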